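# Bypassing the Likelihood Ratio: Logarithmic Minimax Rates for Importance Divergence under Random Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance Divergence (I-Div) compares training and test distributions through the product of a density ratio and a likelihood ratio. Unlabeled test samples do not determine the likelihood ratio, and Zhao et al., who introduced I-Div, proposed looking for methods that bypass it. We determine how far this is possible under random shift, where the probability of each input-label pair is multiplied by an independent bounded weight whose unknown law may depend on the class. The training distribution is known and has $k$ equally likely inputs. It has a fixed number of classes, each dominant on a constant fraction of the inputs, and label noise of order $\eta\in[k^{-1/10},1/3]$ at every input. For the 0–1 loss of any fixed hypothesis, the minimax error from $N$ unlabeled test samples, relative to the training risk, is of order

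$$\frac{\log\big(1+\eta+\sqrt{k\log k/N}\big)}{\log k}.$$

Thus I-Div with the true likelihood ratio can be estimated consistently as $k$ grows, even from $o(k)$ unlabeled samples. However, exact knowledge of the density ratio still leaves an error of order $\eta/\log k$, and adding $k\log k/\eta$ labeled test samples does not reduce this order.

## 1 Introduction

A hypothesis is often deployed on data whose distribution differs from that of its training data, in the inputs and in the labels. Zhao, Cao, Fan and Zheng [1] measure this difference by

$$d=\mathbb E_{\mathcal P}\big[\,|r(x)v(x,y)-1|\,\mathfrak L(h(x),y)\big],\qquad r(x)=\frac{\mathcal Q(x)}{\mathcal P(x)},\quad v(x,y)=\frac{\mathcal Q(y\mid x)}{\mathcal P(y\mid x)}, \tag{1}$$

where $\mathcal P$ and $\mathcal Q$ are the training and test distributions. For a constant loss, $d$ is a multiple of the total variation distance between the joint distributions.

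Unlabeled test samples give access to the density ratio $r$, but not to the likelihood ratio $v$. Zhao et al. therefore construct a surrogate for $v$ from their estimate of $r$. Their error bound treats $v$ as given, so it does not cover the effect of this substitution. They list better estimation of $v$, and methods that avoid it, as future work. This leads to the question: *How accurately can the density ratio reveal a discrepancy that also depends on the likelihood ratio?*

Some assumption is necessary, since labels can change while the input distribution stays fixed. Label shift [2] and sparse joint shift [3] impose enough structure to recover all of $\mathcal Q$. Random shift models [4, 5] instead let inputs and labels be perturbed by a shared random mechanism. The individual likelihood ratios then stay hidden, but the density ratio carries information about their distribution. Appendix A reviews related work.

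We answer the question, up to constant factors, in a finite random shift model that contains bounded label shift. The density ratio at an input is a weighted sum of independent weights, so the task is a deconvolution in which signal and noise come from the same unknown laws. For the lower bound, we construct two weight laws that erase the frequencies at which they differ. For the upper bound, we show that nonnegative weights cannot erase many frequencies. Under the conditions in the abstract, with one weight law for all classes and $r$ known exactly, the best estimator improves on the choice $v\equiv1$ by a factor of order exactly $\log k$.

## 2 Preliminaries

Let $\mathcal X=[k]$ and $\mathcal Y=[K]$, and write $\ell=\log k$. The training distribution $\mathcal P(x,y)=p_{xy}/k$, with $\sum_yp_{xy}=1$, is known. The hypothesis $h$ is fixed and has losses $L_{xy}\in[0,1]$. Put $\epsilon_y=\sum_x\mathcal P(x,y)L_{xy}$, so that $\epsilon=\sum_y\epsilon_y$ is the training risk. We assume throughout that $\epsilon\ge k^{-1/2}$.

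Fix $0<b<1<B$. The unknown parameter is a tuple $\mu=(\mu_1,\dots,\mu_K)$ of laws on $[b,B]$, normalized by $\sum_y\mathcal P(y)\int w\,d\mu_y=1$. Independent weights $W_{xy}\sim\mu_y$ are drawn once, and

$$\mathcal Q(x,y)=\frac{W_{xy}\,\mathcal P(x,y)}{\overline W},\qquad \overline W=\sum_{x,y}\mathcal P(x,y)W_{xy}. \tag{2}$$

With $R_x=\sum_yp_{xy}W_{xy}$, the two ratios are $r(x)=R_x/\overline W$ and $v(x,y)=W_{xy}/R_x$. The density ratio thus supplies one equation for the $K$ weights at each input. Point masses $\mu_y$ give label shift.

An estimator receives $N\ge1$ unlabeled and $n\le N$ labeled samples, drawn independently from $\mathcal Q$. The case studied in [1] is $n=0$. We allow $N=\infty$, which means that $r$ is revealed exactly. The relative minimax error is

$$\mathfrak M(N,n)=\inf_{\hat d}\ \sup_\mu\ \mathbb E|\hat d-d|/\epsilon ,$$

where the expectation covers the weights and the samples. We write $\mathfrak M^\circ\le\mathfrak M$ when the supremum is restricted to a *common law*, $\mu_1=\dots=\mu_K$.

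Let $y(x)$ be a most likely training label of $x$, and let $\eta_x=1-p_{x,y(x)}$.

**Assumption 2.1.** For a fixed $\beta\in(0,1)$ and some $\eta\in[k^{-1/10},1/3]$, every input satisfies $\beta\eta\le\eta_x\le\eta$, and every set $\mathcal X_y=\{x:y(x)=y\}$ has at least $\beta k$ elements.

Positive constants $c,C$, and those implied by $\asymp$, depend only on $K,b,B,\beta$. All results are for $k$ larger than such a constant. Under Assumption 2.1, the 0–1 loss of every hypothesis satisfies $\epsilon\ge\beta\eta\ge k^{-1/2}$.

## 3 Importance divergence under random shift

We first state the minimax error. We then describe the construction behind the lower bound and an estimator that attains it. Finally, we treat training distributions that violate Assumption 2.1.

### 3.1 Minimax error

The sampling noise and the effective label noise are

$$s=\sqrt{k\ell/N},\qquad \bar\eta=\min\big\{\eta,\sqrt{\eta k\ell/n}\big\},$$

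with $\bar\eta=\eta$ when $n=0$.

**Theorem 3.1.** *Under Assumption 2.1, if $\bar\eta\ge k^{-1/10}$, then*

$$\mathfrak M(N,n)\asymp\mathfrak M^\circ(N,n)\asymp\frac{\log(1+\bar\eta+s)}{\log k}.$$

The starting point is that $d$ concentrates around

$$\tau(\mu)=\sum_y\epsilon_y\int|w-1|\,d\mu_y(w),$$

which depends on the weight laws alone. With $\lambda_{xy}=p_{xy}/p_{x,y(x)}$, the unlabeled data depend on the weights only through

$$S_x=\frac{R_x}{p_{x,y(x)}}=W_{x,y(x)}+V_x,\qquad V_x=\sum_{y\ne y(x)}\lambda_{xy}W_{xy}. \tag{3}$$

Assumption 2.1 gives

$$\sum_{y\ne y(x)}\lambda_{xy}\le\frac{3\eta}2\le\frac12,\qquad \max_{y\ne y(x)}\lambda_{xy}\ge\frac{\beta\eta}K. \tag{4}$$

### 3.2 Indistinguishable weight laws

**Theorem 3.2.** *(a) Under Assumption 2.1, if $\bar\eta\ge k^{-1/10}$, then $\mathfrak M^\circ(\infty,n)\ge c\bar\eta/\ell$.*

*(b) For arbitrary $p_{xy}$, if $s\ge k^{-1/10}$, then $\mathfrak M^\circ(N,n)\ge c\log(1+s)/\ell$.*

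Part (a) is the new obstruction. We use densities $f+g$ and $f-g$, where $g$ occupies a band of high frequencies. The spectrum of $f$ has a gap, placed so that the minority weights in (3) cancel that whole band. The two densities then give exactly the same law of $S_x$. They are not valid weight laws because they have unbounded tails on both sides, but their tails are small enough for truncation to go undetected.

### 3.3 Estimation without the likelihood ratio

Let $\phi_y(z)=\int e^{-zw}d\mu_y(w)$. Averaging the Laplace transform of $S_x$ over $\mathcal X_y$ gives

$$F_y^\mu(z)=\phi_y(z)A_y(z),\qquad A_y(z)=\frac1{|\mathcal X_y|}\sum_{x\in\mathcal X_y}\prod_{y'\ne y}\phi_{y'}(\lambda_{xy'}z). \tag{5}$$

We fit these transforms on the region

$$\Gamma=\{z\in\mathbb C:|z|\le m,\ \operatorname{Re}z\ge-1\},\qquad m=\frac{\gamma\ell}{\eta+s},$$

where $\gamma\in(0,1)$ is a small constant.

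**Algorithm 1** (I-Div from unlabeled test samples)

1. Draw $\widetilde N\sim\mathrm{Poi}(N/2)$. If $\widetilde N>N$ or $s>k^{1/100}$, output $0$.
2. Let $Z_x$ count the occurrences of $x$ among the first $\widetilde N$ samples. Put $\nu_x=Np_{x,y(x)}/(2k)$ and $\xi_x(z)=(1-z/\nu_x)^{Z_x}$.
3. Let $\widehat F_y$ be the average of $\xi_x$ over $\mathcal X_y$.
4. Among all tuples of laws on $[b,B]$, choose $\hat\mu$ to minimize $\max_y\sup_\Gamma|\widehat F_y-F_y^{\hat\mu}|$.
5. Output $\hat d=\tau(\hat\mu)$.

When $N=\infty$, the first two steps are replaced by $\xi_x(z)=\exp(-zr(x)/p_{x,y(x)})$. The minimum in step 4 exists by weak compactness.

**Theorem 3.3.** *Let Assumption 2.1 hold.*

*(a) For every $\mu$, Algorithm 1 satisfies $\mathbb E|\hat d-d|\le C\epsilon\log(1+\eta+s)/\ell$.*

*(b) If $s<1$ and $k^{-1/10}\le\bar\eta<\eta$, then $\mathfrak M(N,n)\le C(\bar\eta+s)/\ell$.*

The weight laws need not have densities, and their characteristic functions may have zeros.

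### 3.4 Arbitrary label distributions

For a common law, consistency does not require a dominant label.

**Theorem 3.4.** *For arbitrary $p_{xy}$, $\mathfrak M^\circ(N,0)\le C\log(\ell+s)/\ell$. If $N\le k$, then $\mathfrak M^\circ(N,n)\asymp\log(1+s)/\ell$ for all $0\le n\le N$.*

## 4 Consequences

This section works under Assumption 2.1.

### 4.1 Effect of sample sizes

Without test labels, Theorem 3.1 has three regimes.

| Unlabeled sample size | Order of the relative minimax error |
|---|---|
| $N\le k\ell$ | $\log(2+k\ell/N)/\ell$ |
| $k\ell\le N\le k\ell/\eta^2$ | $\sqrt{k/(N\ell)}$ |
| $N\ge k\ell/\eta^2$ | $\eta/\ell$ |

The error tends to zero exactly when $N\ge k^{1-o(1)}$. Test labels change none of these orders while $n\le k\ell/\eta$. At that size, each input is already expected to appear with a minority label on the order of $\log k$ times.

### 4.2 Comparison with the covariate shift approximation

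Zhao et al. argue that $v\equiv1$ is already a useful approximation. Let $d_1$ be the value of (1) with this choice and the exact density ratio.

**Proposition 4.1.** *The supremum of $\mathbb E|d_1-d|/\epsilon$ over common laws is of order $\eta$.*

At a fixed noise level, $d_1$ is therefore inconsistent. Algorithm 1 gains a factor of order $\log k$ over it. Theorem 3.2(a) shows that no rule for adapting $v$ to $r$ can gain more.

## 5 Limitations

The upper bounds require independent bounded weights, a uniform finite input distribution and knowledge of $\mathcal P$. The lower bounds carry over to larger models and to estimators that only see samples from $\mathcal P$. We do not optimize the dependence on $K$ or the cutoff $k^{-1/10}$, and we make no claim about running time or empirical performance.

The results concern I-Div, which upper bounds the difference between training and test risks. That difference can be much smaller. Under a common law it is $O(k^{-1/2})$ in expectation.

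## 6 Conclusion

In the random shift model studied here, I-Div can be estimated without recovering the likelihood ratio. Under Assumption 2.1, the relative cost of missing test labels is of order $\eta/\log k$. Neither a perfect density ratio estimator nor $k\log k/\eta$ test labels removes it.

## A Related work

### A.1 Joint shift without test labels

Under suitable identifiability conditions, the models in [2, 3] determine the whole test distribution. Our model is a variant of the random reweighting in [4, 5], with class-dependent laws. The idea that an observed covariate shift indicates the size of an unobserved conditional shift is developed in [5]. Those analyses use central limit theorems, in which the weight law enters through its variance. The variance does not determine I-Div. To our knowledge, the minimax error for I-Div or total variation in such a model was not previously known.

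### A.2 Deconvolution

Recovering a law from sums of independent copies is studied in [6, 7], and uniqueness from linear forms in [8]. Rates in this literature typically require a characteristic function without zeros. Analytic continuation for deconvolution appears in [9, 10], and Lemma B.3 is of that type. Distinct laws with equal convolutions are classical [11, Chapter XV], as is the logarithmic integral [12]. Our additions are a pair of laws whose own rescaled copies hide their difference, even when labeled counts are observed, and a stability bound that matches it in both $\eta$ and $k$.

### A.3 Nonsmooth functionals

The term $s$ in our rate is of the kind known for $L_1$ functionals [13, 14, 15], and Theorem 3.2(b) uses the moment matching method of those works. The term $\bar\eta$, which persists when $N=\infty$, does not arise there.

## B Auxiliary lemmas

We use the identity $|u|=\pi^{-1}\int_{\mathbb R}(1-\cos tu)t^{-2}dt$. For a law $\mu$ on $[b,B]$ with Laplace transform $\phi$, and for any $M\ge1$, it gives

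$$\Big|\int|w-1|\,d\mu-\frac1\pi\int_{1/M\le|t|\le M}\frac{1-\operatorname{Re}(e^{it}\phi(it))}{t^2}\,dt\Big|\le\frac CM. \tag{6}$$

**Lemma B.1.** *$\mathbb E|\overline W-1|\le Bk^{-1/2}$ and $\mathbb E|d-\tau(\mu)|\le C\epsilon k^{-1/4}$.*

*Proof.* Since $\mathcal P(x,y)\le1/k$, the variable $\overline W$ has mean $1$ and variance at most $B^2/k$. The sum $\sum\mathcal P(x,y)L_{xy}|W_{xy}-1|$ differs from $d$ by at most $\epsilon(B/b)|\overline W-1|$. It has mean $\tau(\mu)$ and variance at most $B^2\epsilon/k\le B^2\epsilon^2k^{-1/2}$. ∎

**Lemma B.2.** *Let $k^{-1/10}\le\sigma\le k$ and $j\le K$. Let $\theta_1,\dots,\theta_K$ be real affine functions on $\mathbb R^j$, each identically zero or positive on the cube $[-1,1]^j$. Suppose that the nonzero ones satisfy*

$$\sum_i\|\nabla\theta_i\|_1^2/\theta_i\le32\ell/\sigma^2\quad\text{on the cube}.$$

*Let $H(u)$ be the joint law of independent Poisson variables with means $\theta_i(u)$. There is a polynomial $\Pi$, with finite signed measures as coefficients and degree at most $q_0=\lceil C_1\ell/\log(1+\sigma)\rceil$, such that*

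$$\|H(u)-\Pi(u)\|_1\le k^{-3}\ \text{ on the cube},\qquad \|\Pi(u)\|_1\le k^{C_1}\prod_{i:|u_i|>1}(2|u_i|)^{q_0}\ \text{ on }\mathbb R^j.$$

*Proof.* The map $H$ extends to an entire function with values in the summable sequences, with norm $\exp\sum_i(|\theta_i|-\operatorname{Re}\theta_i)$. For $\theta^0>0$, the AM–GM inequality gives $|\theta|-\operatorname{Re}\theta\le|\theta-\theta^0|^2/(2\theta^0)$.

Put $\rho=1+\sigma$. Every point $(\zeta+\zeta^{-1})/2$ with $|\zeta|=\rho$ is within $\sigma$ of $[-1,1]$. Hence $\|H\|_1\le k^{16}$ on the product of these ellipses. By Cauchy's estimate in the variables $\zeta$, the tensor Chebyshev coefficient of multi-index $\alpha$ has norm at most $2^Kk^{16}\rho^{-|\alpha|}$.

Let $\Pi$ consist of the terms with $|\alpha|\le q_0$. Since $\sum_\alpha\rho^{-|\alpha|/2}\le k^K$, the error on the cube is at most $2^Kk^{16+K}\rho^{-q_0/2}$, which is at most $k^{-3}$ for large $C_1$. The growth bound follows because the Chebyshev polynomial of degree $i$ is bounded by $1$ on $[-1,1]$ and by $(2|u|)^i$ elsewhere on $\mathbb R$. ∎

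**Lemma B.3.** *Let $D$ be the difference of the Laplace transforms of two laws $\mu,\mu'$ on $[b,B]$. Suppose $|D|\le k^{-1/5}$ on $[0,z_0]$, where $0<z_0\le\ell$. Put $j=\lfloor\ell/(10\log(7\ell/z_0))\rfloor$ and $\varrho=j/(7e^2B)$. Then*

$$|D(it)|\le C|t|e^{-j}\quad(|t|\le\varrho),\qquad \Big|\int|w-1|\,d(\mu-\mu')\Big|\le\frac{C\log(7\ell/z_0)}\ell.$$

*Proof.* Both claims are trivial if $j=0$. Otherwise let $T$ be the Taylor polynomial of $D$ of degree $j-1$. On $\operatorname{Re}z\ge0$ we have $|D(z)-T(z)|\le2(B|z|)^j/j!$.

Bernstein's growth inequality states that a polynomial of degree at most $j$, bounded by $1$ on $[-1,1]$, is bounded by $(2|\zeta|+1)^j$ at any $\zeta\in\mathbb C$. Apply it on $[0,z_1]$ with $z_1=\min(z_0,\varrho)$, noting that $\varrho/z_1\le\ell/z_0$. For $|z|\le\varrho$ it gives

$$|T(z)|\le\Big(\frac{7\varrho}{z_1}\Big)^j\Big(k^{-1/5}+\frac{2(Bz_1)^j}{j!}\Big)\le k^{-1/10}+2e^{-j}\le3e^{-j}.$$

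Since $T(0)=0$, the Schwarz lemma and the remainder bound give $|D(it)|\le5e^{-j}|t|/\varrho$. This proves the first claim. If $\varrho\ge1$, then (6) with $M=\varrho$ bounds the second quantity by $C/j$. If $\varrho<1$, that bound is trivial. ∎

**Lemma B.4.** *If $A(z)=\mathbb Ee^{-zV}$ for a bounded random variable $V\ge0$, then*

$$\int_{\mathbb R}\frac{\log(1/|A(it)|)}{t^2}\,dt\le\pi\,\mathbb EV.$$

*Proof.* The function $A$ is entire and bounded by $1$ on the right half-plane. For $u>0$, Jensen's inequality and the Poisson inequality for bounded analytic functions [12] give

$$-u\,\mathbb EV\le\log A(u)\le\frac1\pi\int\frac{u\log|A(it)|}{u^2+t^2}\,dt.$$

Divide by $u$ and let $u\downarrow0$, using monotone convergence. ∎

## C Proofs

### C.1 Proof of Theorem 3.2

**Reduction.** Put $a=\min\{1-b,B-1,1/4\}$. We use common laws $\mu_\pm$ of the form $W=1+aU$, with $U$ symmetric and supported in $[-1,1]$. Suppose the two laws of the data are within total variation distance $1/2$. Le Cam's two-point bound and Lemma B.1 then give

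$$\mathfrak M^\circ\ge\frac14\Big|\int|w-1|\,d(\mu_+-\mu_-)\Big|-Ck^{-1/4}. \tag{7}$$

In place of $n'$ labeled samples, we reveal conditionally independent counts

$$Z_{xy}\sim\mathrm{Poi}(\nu p_{xy}W_{xy}),\qquad \nu=16n'/k.$$

Their total has conditional mean at least $12n'$. By Chebyshev's inequality it falls below $n'$ with probability at most $1/10$. Otherwise a random subsample of size $n'$ is an IID sample from $\mathcal Q$. It therefore suffices to show that the total variation distance in the Poisson experiment is $o(1)$.

**Part (a): construction.** Let $\sigma=\bar\eta/\eta\in[k^{-1/10},1]$, so that $\eta n/k\le\ell/\sigma^2$. With a large constant $C_2$, set

$$q=\lceil C_2\ell/\sigma\rceil\ge q_0,\qquad J=\max\{1,\lfloor1/(15\eta)\rfloor\},\qquad \omega=120Kq/\beta.$$

Then $1/(30\eta)\le J\le1/\eta$. With $\operatorname{sinc}u=\sin u/u$, define

$$f_0(u)=\kappa^{-1}\operatorname{sinc}^2(qu)\operatorname{sinc}^{2q}(2u),$$

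$$f(u)=f_0(u)\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)e^{ij\omega u},\qquad g(u)=f(u)\cos(4J\omega u).$$

Here $\kappa$ makes $f_0$ a probability density. We have $\kappa\le\pi/q$, and integration over $|u|\le1/q$ shows that $\kappa\ge c/q$. The sum is the Fejér kernel, which takes values in $[0,J]$ and equals $J$ at zero.

Write $\hat f(t)=\int e^{itu}f(u)\,du$. The transform $\hat f_0$ is nonnegative and supported in $[-6q,6q]$. Hence $\hat f,\hat g\ge0$, and

$$\operatorname{supp}\hat f\subseteq\bigcup_{|j|<J}[j\omega-6q,\,j\omega+6q],\qquad \operatorname{supp}\hat g\subseteq\{3J\omega\le|t|\le5J\omega\}. \tag{8}$$

In particular, $\hat f(0)=1$ and $\hat g(0)=0$. Since $|g|\le f$, both $f+g$ and $f-g$ are even probability densities. From $|\operatorname{sinc}2u|\le1/(2|u|)$ we obtain, for large $C_2$,

$$\int_{|u|>1}(2|u|)^qf(u)\,du\le CJ2^{-q}\le k^{-C_1-4}. \tag{9}$$

Let $\mu_\pm$ be the law of $1+aU\mathbf 1\{|U|\le1\}$, where $U$ has density $f\pm g$.

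**Separation.** Fourier inversion gives $\int\hat g=2\pi J/\kappa\ge2Jq$. Therefore

$$-\int|u|\,g(u)\,du=\frac1\pi\int\frac{\hat g(t)}{t^2}\,dt\ge\frac{2Jq}{\pi(5J\omega)^2}\ge\frac{c\eta}q.$$

By (9), truncation changes this integral by at most $k^{-4}$. The values of $\int|w-1|\,d\mu_\pm$ thus differ by at least $c\bar\eta/\ell$.

**Exact cancellation.** Fix $x$ and call its dominant label $1$. Write $\lambda_y=\lambda_{xy}$, with $\lambda_2$ the largest minority coefficient. Let $U_1,\dots,U_K$ be independent with density $f\pm g$, and put $X=U_1+\sum_{y\ge2}\lambda_yU_y$.

We claim that, for integers $0\le\alpha_y\le q$, the signed measure

$$E\mapsto\mathbb E_\pm\Big[\mathbf 1\{X\in E\}\prod_{y\ge2}U_y^{\alpha_y}\Big] \tag{10}$$

does not depend on the sign. Its Fourier transform is

$$(\hat f\pm\hat g)(t)\prod_{y\ge2}(-i)^{\alpha_y}(\hat f\pm\hat g)^{(\alpha_y)}(\lambda_yt).$$

The first factor vanishes unless $|t|\le5J\omega$. In that range, (4) gives $|\lambda_yt|<3J\omega$, so $\hat g$ drops out of every factor with $y\ge2$.

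Now let $t\in\operatorname{supp}\hat g$. By (4), $|\lambda_2t|\ge3J\omega\beta\eta/K\ge12q$. If $J\ge2$, we also have $|\lambda_2t|\le15\eta J\omega/2\le\omega/2$. By (8), $\lambda_2t$ lies outside $\operatorname{supp}\hat f$ in either case, so the factor with $y=2$ vanishes. Thus $\hat g$ drops out of the first factor too, which proves the claim.

**Indistinguishability.** Reveal every $R_x$ and all Poisson counts with $n'=n$. These data determine $r$ and are independent across inputs.

On the event $\mathcal E=\{\max_y|U_y|\le1\}$ no truncation occurs, so $R_x=1+ap_{x1}X$ and $|X|\le3/2$. Given $X=\chi$ and $u=(U_2,\dots,U_K)$, the counts at $x$ then have means

$$\theta_1=\nu p_{x1}\Big(1+a\chi-a\sum_{y\ge2}\lambda_yu_y\Big),\qquad \theta_y=\nu p_{xy}(1+au_y)\quad(y\ge2).$$

For $|\chi|\le3/2$ and $u$ in the cube, $\theta_1\ge\nu/3$ and $\theta_y\ge3\nu p_{xy}/4$. Hence

$$\sum_y\|\nabla\theta_y\|_1^2/\theta_y\le2\nu\eta\le32\ell/\sigma^2.$$

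Lemma B.2 supplies polynomials $\Pi_\chi$, whose coefficients are continuous in $\chi$ by their construction. Set $\Pi_\chi=0$ for $|\chi|>3/2$. By (10), the signed measure

$$\mathbb E_\pm\big[\mathbf 1\{X\in d\chi\}\,\Pi_\chi(U_2,\dots,U_K)\big]$$

is the same for both signs.

Compare this measure with the true joint law of $(R_x-1)/(ap_{x1})$ and the counts. The contributions from $\mathcal E$ differ by at most $k^{-3}$ in norm. By (9) and the growth bound in Lemma B.2, the contributions from $\mathcal E^c$ have total norm at most

$$2k^{C_1}\big[(1+2k^{-C_1-4})^K-1\big]\le k^{-3}.$$

Summing over inputs, the two experiments are within total variation distance $Ck^{-2}$. Inequality (7) proves (a).

**Part (b).** For every even $q\ge2$ there are two symmetric laws on $[-1,1]$ whose first $q$ moments agree and whose first absolute moments differ by at least $c/q$. This is [14, Lemma 1] combined with Bernstein's lower bound for polynomial approximation of $|u|$. Use these as the laws of $U$.

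Reveal labels for all $n'=N+n\le2N$ samples. Lemma B.2 applies to each count $Z_{xy}$ with $j=1$ and $\sigma=s$. Take $q\in\{q_0,q_0+1\}$ even, so that $q\le C\ell/\log(1+s)$. The polynomial $\Pi$ has the same mean under both laws, so the two laws of each count are within total variation distance $k^{-3}$. The $kK$ counts are independent, and (7) proves (b). ∎

### C.2 Proof of Theorem 3.3

For (a), both $d$ and the output lie in $[0,C\epsilon]$, so the claim is trivial if $s>k^{1/100}$. Assume $s\le k^{1/100}$. Then $k^{-1/100}\le m\le\ell k^{1/10}$. The event $\widetilde N>N$ has probability at most $2/N\le2k^{-0.98}$. We may therefore analyze the counts as if the sample sequence were infinite.

**Step 1: estimating the transforms.** Given the weights, the counts $Z_x$ are independent Poisson variables with means $\nu_xS_x/\overline W$. Thus

$$\mathbb E[\xi_x(z)\mid W]=e^{-zS_x/\overline W},\qquad \mathbb E[|\xi_x(z)|^2\mid W]=\exp\Big(\frac{S_x}{\overline W}\Big(\frac{|z|^2}{\nu_x}-2\operatorname{Re}z\Big)\Big). \tag{11}$$

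Here $1/\nu_x\le2Ks^2/\ell$ and $S_x/\overline W\le KB/b$. These formulas also hold for $N=\infty$, with $1/\nu_x=0$.

The error $\widehat F_y-F_y^\mu$ is the sum of the averages over $\mathcal X_y$ of

$$\xi_x-e^{-zS_x/\overline W},\qquad e^{-zS_x/\overline W}-e^{-zS_x},\qquad e^{-zS_x}-\mathbb Ee^{-zS_x}.$$

The middle average is at most $Cm|\overline W-1|$ on $\Gamma$. The other two are entire, and have second moments at most $Ck^{C\gamma^2-1}$ on $\{|z|\le2m,\ \operatorname{Re}z\ge-2\}$. The mean value inequality on disks of radius $\min(1,m)$ bounds their expected squared suprema over $\Gamma$ by $C(1+m)^2k^{C\gamma^2-1}$.

Choose $\gamma$ so that $C\gamma^2\le1/100$ and $3B\gamma/2\le1/100$. Then

$$\mathbb E\max_y\sup_\Gamma|\widehat F_y-F_y^\mu|\le k^{-0.39}.$$

Use primes for the quantities associated with $\hat\mu$. By Markov's inequality and the choice of $\hat\mu$, with probability at least $1-2k^{-0.14}$,

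$$\max_y\sup_\Gamma|F_y-F_y'|\le k^{-1/4}. \tag{12}$$

The failure probability is $o(\eta/\ell)$. By Lemma B.1, it remains to bound $\Delta_y=|\int|w-1|\,d(\mu_y-\hat\mu_y)|$ under (12). Put $D_y=\phi_y-\phi_y'$.

**Step 2: the positive real axis.** Since $F_y(0)=F_y'(0)$, the Schwarz lemma on the disk of radius $\min(1,m)$, together with (12), gives $|F_y-F_y'|\le k^{-0.24}|z|$ on $\Gamma$.

Let $z_0=\gamma\ell/(1+s)\le m$. On $[0,z_0]$ both transforms are at least $e^{-3Bz_0/2}\ge k^{-0.01}$. Their logarithms therefore differ by at most $k^{-0.23}z$. Define

$$\Lambda=\max_y\sup_{0<z\le z_0}\frac{|\log\phi_y(z)-\log\phi_y'(z)|}z\le B.$$

A ratio of positive sums lies between the extreme ratios of their terms. Hence (4) and (5) give $|\log A_y-\log A_y'|\le\Lambda z/2$. It follows that $\Lambda\le k^{-0.23}+\Lambda/2$, and so $|D_y|\le\Lambda z_0\le k^{-1/5}$ on $[0,z_0]$.

Lemma B.3 now gives $\Delta_y\le C\log(2+s)/\ell$. This proves (a) when $s\ge1$.

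**Step 3: high frequencies.** Let $s<1$, so that $z_0\ge\gamma\ell/2$. Lemma B.3 gives constants $c_1\in(0,1/20]$ and $c_2>0$ such that $|D_y(it)|\le C|t|k^{-c_1}$ for $|t|\le c_2\ell$ and all $y$. Put

$$M=\frac{\min(\gamma,2c_2/3)\,\ell}{\eta+s}\in[1,m].$$

For $|t|\le M$, every minority argument $\lambda_{xy'}t$ in (5) has absolute value at most $c_2\ell$. Telescoping the products gives $|A_y(it)-A_y'(it)|\le C\eta|t|k^{-c_1}$. Since $D_yA_y=F_y-F_y'-\phi_y'(A_y-A_y')$, we obtain

$$|D_y(it)|\,|A_y(it)|\le k^{-1/4}+C\eta|t|k^{-c_1}.$$

By (6),

$$\Delta_y\le\frac CM+\int_{1/M\le|t|\le M}\frac{|D_y(it)|}{t^2}\,dt.$$

The set where $|A_y(it)|\ge k^{-c_1/2}$ contributes at most

$$2Mk^{c_1/2-1/4}+C\eta k^{-c_1/2}\log M\le C/M,$$

because $M\le\ell k^{1/10}$. On the remaining set, use $|D_y(it)|\le2$. The function $A_y$ is the Laplace transform of $V_x$ for a uniformly chosen $x\in\mathcal X_y$, and $0\le V_x\le3B\eta/2$. By Lemma B.4, this set contributes at most

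$$\frac4{c_1\ell}\int\frac{\log(1/|A_y(it)|)}{t^2}\,dt\le\frac{C\eta}\ell.$$

Thus $\Delta_y\le C(\eta+s)/\ell$, which completes (a).

**Part (b).** Here $n>k$ and $\bar\eta^2=\eta k\ell/n$. Use $\mathrm{Poi}(n/2)$ labeled samples, and output zero if either sample is exhausted. This has probability $O(1/k)$.

Let $Z_x^*$ count the labeled samples at $x$ whose label is not $y(x)$. Given the weights, it is Poisson with mean $\nu_x^*V_x/\overline W$, where $\nu_x^*=np_{x,y(x)}/(2k)$. As in (11), the variable

$$\xi_x(it)\,(1+it/\nu_x^*)^{Z_x^*}$$

has conditional mean $\exp(-itW_{x,y(x)}/\overline W)$ and conditional second moment at most $\exp(Ct^2(s^2+\bar\eta^2)/\ell)$.

Let $\hat\phi_y(it)$ be its average over $\mathcal X_y$, and put $M=\gamma\ell/(s+\bar\eta)\le\ell k^{1/10}$. For small $\gamma$ and $|t|\le M$, the decomposition in Step 1 gives

$$\mathbb E|\hat\phi_y(it)-\phi_y(it)|\le C\big(k^{C\gamma^2}+M\big)k^{-1/2}\le k^{-1/3}.$$

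Substituting $\hat\phi_y$ into the integral in (6) estimates $\int|w-1|\,d\mu_y$ with expected error at most $C/M+CMk^{-1/3}\le C/M$. Sum these estimates with weights $\epsilon_y$ and apply Lemma B.1. ∎

### C.3 Proof of Theorem 3.1

Knowledge of $r$ allows unlabeled samples to be simulated, so Theorem 3.2(a) applies to every $N$. It gives the required lower bound when $s\le\bar\eta$. When $s>\bar\eta$, use Theorem 3.2(b).

For the upper bound, use Theorem 3.3(a) if $\bar\eta=\eta$ or $s\ge1$, and Theorem 3.3(b) otherwise. ∎

### C.4 Proof of Theorem 3.4

Run Algorithm 1 with $\eta$ replaced by $1/3$, averaging over all inputs and fitting a single law to

$$F(z)=\frac1k\sum_x\prod_y\phi(\lambda_{xy}z).$$

The initial reductions and Step 1 of Appendix C.2 apply unchanged, so we may assume (12). With $D=\phi-\phi'$, telescoping gives

$$F(z)-F'(z)=\frac1k\sum_{x,y}D(\lambda_{xy}z)\,G_{xy}(z),$$

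where each $G_{xy}$ is the Laplace transform of a variable in $[0,KB]$.

Put $z_0=\min(1,m)/(4K^2B)$, and give power series the submultiplicative norm $\|\sum_ja_jz^j\|=\sum_j|a_j|z_0^j$. Then

$$\|G_{xy}-1\|\le e^{KBz_0}-1\le\frac1{2K},\qquad \|D(\lambda_{xy}\,\cdot)\|\le\|D\|.$$

The map $D\mapsto k^{-1}\sum_{x,y}D(\lambda_{xy}\,\cdot)$ multiplies the $j$th coefficient by $k^{-1}\sum_{x,y}\lambda_{xy}^j\ge1$. Hence $\|F-F'\|\ge\|D\|/2$.

Cauchy's estimate and (12) give $\|F-F'\|\le2k^{-1/4}$, so $|D|\le k^{-1/5}$ on $[0,z_0]$. Since $\ell/z_0\le C(\ell+s)$, Lemmas B.3 and B.1 prove the upper bound.

If $N\le k$, then $s^2\ge\ell$, so $\log(\ell+s)\le2\log(1+s)$. Theorem 3.2(b) supplies the matching lower bound. ∎

### C.5 Proof of Proposition 4.1

The argument of Lemma B.1, applied to the independent variables $R_x$, shows that $d_1$ is within $C\epsilon k^{-1/4}$ in expectation of $\sum_{x,y}\mathcal P(x,y)L_{xy}\,\mathbb E|R_x-1|$. Under a common law, $\tau(\mu)=\epsilon\,\mathbb E|W-1|$. The upper bound follows from $|R_x-W_{x,y(x)}|\le B\eta$.

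For the lower bound, let $W=1\pm a$ with equal probabilities, where $a$ is as in Appendix C.1. The dominant label determines the sign of $R_x-1$. Hence $\mathbb E|R_x-1|=a(1-\eta_x)$, whereas $\mathbb E|W-1|=a$. The relative error is therefore at least $a\beta\eta-Ck^{-1/4}\ge c\eta$. ∎
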